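# Intrinsic Dimension of Context Length Scaling in Multitask Sparse Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2026) explain context length scaling through the entropy and the dimension of an Intrinsic Space. On their synthetic XOR data, they assign one bit and one dimension to each visible subtask. However, $l$ context bits carry only $l$ bits of entropy and can serve $\binom l2$ subtasks. We ask which count the dimension must follow, allowing an arbitrary encoder and linear heads of unbounded norm.

We (1) prove that $d$ dimensions save at most $O(d\log^k d)$ bits of Cross Entropy in total, over any family of distinct parities of order at most $k$; and (2) determine the limiting optimal loss for every noisy subtask on $k$ bits, which is a staircase in $\log d/\log l$. When all parities of order $k$ are asked, the usable context length is therefore $d^{1/k}$, up to one logarithm. It also follows that the sign-rank of $k$-sparse parities is $\binom lk^{1-o(1)}$ whenever $k=o(l)$, where Forster's bound gives exponent $1/2$.

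## 1 Introduction

Shi et al. (2026) split the loss of a language model into **Bayes Risk** and **Approximation Loss**, and relate both to the representation of the context, called the **Intrinsic Space**. Their controlled test is *position-weighted multitask sparse parity*. A context is encoded, and then one subtask, the XOR of two context bits, is asked. With $t(l)$ subtasks visible at context length $l$, they take the Intrinsic Entropy to be $t(l)\ln2$ and assume that the Intrinsic Dimension is $t(l)$.

These two counts separate when the answers are dependent. If all pairs are subtasks, then $t(l)=\binom l2$, while the answers together have only $l-1$ bits of entropy. **Does the Intrinsic Dimension follow the entropy of the context, or the number of subtasks?**

Previous theory does not decide this (Appendix B). The known bounds of order $t(l)$ need squared loss or bounded weights, whereas minimizing Cross Entropy on noiseless data drives the logits to infinity. Unbounded weights can save dimensions: for even $l$, all $2^l$ parities can be read linearly from $3^{l/2}$ dimensions, although they are orthogonal. The best previous lower bounds that we know for unbounded weights are the VC dimension and Forster's bound. For pairwise XOR, both have the order of the entropy, $l$.

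In this work, we show that the dimension follows the number of subtasks. **Our main contributions are**:

- We bound the Approximation Loss on both sides, for **every family of parity subtasks and every choice of frequencies**. For fixed order, the bounds agree up to a polylogarithmic factor in the dimension.
- We improve the **sign-rank** lower bound for sparse parities almost quadratically. For pairwise XOR it rises from $\Omega(l)$ to $\Omega(l^2/\log^2l)$.
- We find the **exact limiting loss** for general noisy subtasks.
- We construct an Intrinsic Space that holds **four XOR subtasks per dimension**.

## 2 Assumptions and Deductions for Multitask Data

### 2.1 Preliminaries

#### 2.1.1 Preliminary: Data and Intrinsic Space

The context bits $x_1,x_2,\ldots$ are independent and uniform in $\{\pm1\}$, and $x_j$ is at distance $j$ from the query. A **parity subtask** is a nonempty set $S$ of at most $k$ positions, with answer $\chi_S(x)=\prod_{j\in S}x_j$. The subtasks are distinct sets, and $S$ is asked with probability $f_S$, independently of $x$. It is **visible** at context length $l$ if $S\subseteq\{1,\ldots,l\}$.

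A **model of Intrinsic Dimension $d$** satisfies two assumptions.

- **Assumption 1. Shared encoder.** The context is encoded by an arbitrary map $\Phi:\{\pm1\}^l\to\mathbb R^d$, which does not see the subtask.
- **Assumption 2. Linear heads.** Each subtask has an arbitrary vector $w_S\in\mathbb R^d$. The answer $+1$ receives probability $\operatorname{sigmoid}\langle w_S,\Phi(x)\rangle$.

We assume no bound on any norm. Biases cost one constant coordinate.

#### 2.1.2 Preliminary: Loss Decomposition

Let $\mathrm{Loss}(l,d)$ be the infimum of the expected Cross Entropy over these models. The answer to an invisible subtask is a fair coin given the visible bits, so its best head is zero. Hence

$$\mathrm{Loss}(l,d)=R_{Bayes}(l)+L_{Approx}(l,d),\qquad R_{Bayes}(l)=\ln2\sum_{S\text{ invisible}}f_S,$$

where $L_{Approx}$ is the infimum of the weighted loss on the visible subtasks.

#### 2.1.3 Preliminary: Outlines

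**Section 2.2** treats parity subtasks, and **Section 2.3** treats general ones. **Section 3** deduces the usable context length, and **Section 4** gives the construction. **Appendix A contains the formal statements and proofs.**

### 2.2 Approximation Loss with Intrinsic Dimension: Parity Subtasks

Define

$$K=6\Big(14+\frac{11\ln d}{k}\Big)^k.\tag{1}$$

**Theorem 1** shows that a model saves at most $Kd$ bits over guessing, summed over all subtasks. This bound depends on neither the context length nor the number of subtasks.

Sort the visible frequencies as $f_1\ge\cdots\ge f_{t(l)}$. Then (**Corollary 1**)

$$\ln2\sum_{i>\lceil Kd\rceil}f_i\ \le\ L_{Approx}(l,d)\ \le\ \ln2\sum_{i>d}f_i.\tag{2}$$

The same theorem applies when only the signs of the logits must be correct. The **sign-rank** $\rho(l,k)$ is the least $d$ for which some model has $\chi_S(x)\langle w_S,\Phi(x)\rangle>0$ for all $x$ and all $k$-subsets $S$ of $\{1,\ldots,l\}$. We obtain (**Corollary 2**)

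$$\frac{\binom lk}{6\,(25+11\ln(l/k))^k}\ \le\ \rho(l,k)\ \le\ \binom lk.\tag{3}$$

Since $\binom lk\ge(l/k)^k$, this gives $\rho(l,k)=\binom lk^{1-o(1)}$ whenever $l/k\to\infty$.

**Dimension measured by PCA.** Shi et al. measure dimension by thresholding eigenvalues. Consider a model of any width whose heads have norm at most $W$ and whose features have covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Keeping the mean and the first $d$ principal components changes each logit by at most $W\sqrt{\lambda_{d+1}}$ in $L^2$. Cross Entropy is 1-Lipschitz in the logit, so the loss of this model is at least

$$\mathrm{Loss}(l,d+1)-W\sqrt{\lambda_{d+1}}.$$

Thus (2) also constrains the measured spectrum.

### 2.3 Approximation Loss with Context Length: General Subtasks

Fix a rule $q:\{\pm1\}^k\to[0,1]$. Let all $k$-subsets $S$ of $\{1,\ldots,l\}$ be equally frequent. The answer is $+1$ with probability $q(x_S)$, where $x_S$ lists the bits of $S$ in order.

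Let $R_m$ be the infimal Cross Entropy for this single rule when the logit is a polynomial of degree at most $m$ in its $k$ bits. Then $R_0\ge\cdots\ge R_k$, and $R_k$ is the Bayes Risk.

For every noisy rule ($0<q<1$ everywhere), and also for noiseless parity, **Theorem 2** gives

$$\lim_{l\to\infty}\mathrm{Loss}\big(l,\lceil l^a\rceil\big)=R_m\qquad\text{if }m<a<m+1,\quad m\in\{0,\ldots,k-1\}.\tag{4}$$

Between consecutive integer exponents, **no encoder asymptotically beats the list of low-degree monomials**. For a large fixed dimension, the Approximation Loss rises in steps as the subtasks spread over a longer context. The steps occur near $l=d^{1/k},d^{1/(k-1)},\ldots,d$.

## 3 Deduction: Usable Context Length

Let every $k$-subset of positions be a parity subtask, with $k$ fixed. Suppose that the data are position-weighted, so that $f_S$ is a nonincreasing function of $\max S$.

Let $l_-$ be the largest $j$ with $\binom jk\le d$, and let $l_+$ be the smallest $j$ with $\binom jk\ge Kd$. Then

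$$l_-=\Theta(d^{1/k}),\qquad l_+=O(d^{1/k}\log d).$$

The $\binom jk$ most frequent subtasks can be taken to be those visible at length $j$. Therefore (2) gives

$$R_{Bayes}(\min\{l,l_+\})\ \le\ \mathrm{Loss}(l,d)\ \le\ R_{Bayes}(\min\{l,l_-\}).\tag{5}$$

Up to length $l_-$, the Bayes Risk is approached arbitrarily closely. **No amount of context lets the model beat the Bayes Model of length $l_+$.**

For example, if $f_S\propto(\max S)^{-k-\gamma}$ with $\gamma>0$, then $R_{Bayes}(l)\asymp l^{-\gamma}$. For $l\ge l_-$, the optimal loss is $d^{-\gamma/k+o(1)}$. For XOR subtasks, $d$ dimensions can thus use about $\sqrt d$ context bits, although they could store $d$ of them.

## 4 Proof of Concept: More than One Subtask per Dimension

The upper bound in (2) spends one coordinate on each subtask. When subtasks share bits, fewer coordinates suffice.

By Cover's theorem, almost every context is the sign pattern of $l$ fixed linear forms at some point $\zeta(x)$, in about $l/2$ dimensions. A parity is then the sign of a product of $k$ such forms. This product is linear in the degree-$k$ monomials of $\zeta(x)$. **Theorem 3** shows that, for fixed $k$,

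$$d=(2^{-k}+o(1))\binom lk\quad\text{suffices for}\quad L_{Approx}(l,d)\le\frac{\ln2}{l^2}.\tag{6}$$

For equally frequent pairwise XORs, the dimension needed for vanishing Approximation Loss therefore lies between $\Omega(l^2/\log^2l)$ and $(1/8+o(1))\,l^2$.

## 5 Conclusion and Discussions

### 5.1 Conclusion

For linear heads and parities of fixed order, the assumption of one dimension per subtask is correct up to logarithmic factors. It remains so when the answers are highly dependent and the weights are unbounded. The Shannon entropy of the answers can be polynomially smaller, so it does not determine the dimension that a context length requires.

### 5.2 Limitations and Future Work

We do not know whether the logarithms are necessary for $k\ge2$. The best number of subtasks per dimension lies between $2^k-o(1)$ and $O(\log^kd)$. Our constants are too large to be informative at the size of the experiments of Shi et al.

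Assumption 2 is essential, since a quadratic head reads all XORs from $l$ dimensions. The nonlinear decoders of Shi et al. are not covered. We also do not bound classification accuracy when errors are allowed on every context. Finally, Theorem 2 excludes rules whose best polynomial fit is not attained, which can happen only if $q$ takes the value 0 or 1.

## Appendix A: Formal Statements and Derivations

### A.1 Definitions and Cited Results

If the answer is $+1$ with probability $q$ and the logit is $u$, the Cross Entropy is

$$\mathrm{CE}(q,u)=\ln(1+e^u)-qu\ \ge\ 0.$$

Let $h$ be the binary entropy in nats. Gibbs' inequality $\mathrm{CE}(\nu,u)\ge h(\nu)$ gives

$$\mathrm{CE}(q,u)\ \ge\ h(\nu)+(\nu-q)u\qquad\text{for all }\nu\in[0,1],\tag{7}$$

with equality at $\nu=\operatorname{sigmoid}(u)$.

The degree of a function on the cube is its degree as a multilinear polynomial. The parities $\chi_S$, including $\chi_\emptyset=1$, form an orthonormal basis. Vectors in $\mathbb R^d$ are in *general position* if any $d$ or fewer of them are linearly independent. We use two published results.

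- **Hypercontractivity** (Bonami; see O'Donnell, 2014, Theorem 9.21). If $g$ has degree at most $k$ and $p\ge2$, then $\|g\|_{L^p}\le(p-1)^{k/2}\|g\|_{L^2}$.
- **Function counting** (Cover, 1965). If $a_1,\ldots,a_l\in\mathbb R^n$ are in general position, then exactly $2\sum_{j<n}\binom{l-1}j$ vectors $x\in\{\pm1\}^l$ admit a point $\zeta$ with $x_j\langle a_j,\zeta\rangle>0$ for all $j$.

For a fixed encoder, the expected loss is continuous in the heads. **In proving lower bounds on the loss, we may therefore assume that the heads are in general position.**

### A.2 Derivation of a Certificate for Cross Entropy

**Lemma 1 (Certificate).** Let $w_1,\ldots,w_T\in\mathbb R^d$ be in general position, and let $M$ be real with $d\le M<T$. There are a set $B\subseteq\{1,\ldots,T\}$ and an orthogonal projection $\Pi$ on $\mathbb R^T$ with the following properties.

1. We have $|B|\le M$, $\operatorname{tr}\Pi=d$, and $\Pi_{ii}\le d/M$ for all $i$.
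2. Let $q,\pi\in[0,1]^T$, and suppose that $\hat\pi=\pi+\Pi(q-\pi)$ lies in $[0,1]^T$. Then, for every $z\in\mathbb R^d$,

$$\sum_{i=1}^T\mathrm{CE}(q_i,\langle w_i,z\rangle)\ \ge\ \sum_{i\notin B}h(\hat\pi_i).$$

*Proof.* **Step 1. Rescaling the heads.** For $s\in[0,\infty)^T$, put

$$\Sigma(s)=\sum_ie^{-s_i}w_iw_i^\top,\qquad F(s)=\ln\det\Sigma(s)+\frac dM\sum_is_i.$$

Let $J$ index the $d$ smallest entries of $s$, and let $w_J$ be the matrix with columns $w_i$, $i\in J$. Dropping the other terms of $\Sigma(s)$ gives

$$\ln\det\Sigma(s)\ \ge\ \ln\big((\det w_J)^2\big)-\sum_{i\in J}s_i\ \ge\ c-\frac dT\sum_is_i.$$

Here $c$ is the minimum of $\ln((\det w_J)^2)$ over all $d$-subsets, which is finite by general position. Since $d/M>d/T$, the function $F$ tends to infinity with $\|s\|$. It therefore has a minimizer, which we call $s$.

**Step 2. The projection.** Set

$$\omega_i=e^{-s_i/2}\in(0,1],\qquad \Pi_{ij}=\omega_i\omega_j\,w_i^\top\Sigma(s)^{-1}w_j,\qquad B=\{i:s_i>0\}.$$

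Then $\Pi$ is the orthogonal projection onto the $d$-dimensional subspace

$$V=\{(\omega_i\langle w_i,z\rangle)_i:z\in\mathbb R^d\}.$$

We have $\partial F/\partial s_i=d/M-\Pi_{ii}$. At the minimizer this derivative is nonnegative for every $i$, and zero for $i\in B$. Hence $\Pi_{ii}\le d/M$ and $|B|\,d/M\le\operatorname{tr}\Pi=d$. This proves property 1.

**Step 3. Duality.** Put $\nu_i=(1-\omega_i)q_i+\omega_i\hat\pi_i\in[0,1]$. The vector $q-\hat\pi=(I-\Pi)(q-\pi)$ is orthogonal to $V$, so

$$\sum_i(\nu_i-q_i)\langle w_i,z\rangle=\sum_i(\hat\pi_i-q_i)\,\omega_i\langle w_i,z\rangle=0.$$

Summing (7) now bounds the total loss below by $\sum_ih(\nu_i)$. Finally, $h\ge0$, and $\nu_i=\hat\pi_i$ for $i\notin B$. ∎

The projection depends only on the heads and on $M$. We can therefore apply it to a random context.

**Lemma 2 (Projected answers are small).** Let $\Pi$ be as in Lemma 1. Let $r_1,\ldots,r_T$ be functions on the cube of degree at most $k$, with

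$$\mathbb E\Big(\sum_ic_ir_i\Big)^2\le\Delta\|c\|_2^2\qquad\text{for all }c\in\mathbb R^T.$$

For $p\ge2$, put $v(x)=\Pi r(x)$ and $\theta=(p-1)^k\Delta d/M$. Then, for every $\delta>0$,

$$\mathbb E\|v\|_2^2\le\Delta d,\qquad \Pr(\|v\|_\infty>\delta)\le M\Big(\frac{\theta}{\delta^2}\Big)^{p/2},\qquad \Pr(\|v\|_2^2>M)\le\theta^{p/2}.$$

*Proof.* Row $i$ of $\Pi$ has squared norm $\Pi_{ii}$, so $\mathbb Ev_i^2\le\Delta\Pi_{ii}$. Summing gives the first bound.

Each $v_i$ has degree at most $k$, so hypercontractivity gives $\|v_i\|_{L^p}^2\le(p-1)^k\Delta\Pi_{ii}$. Also,

$$\sum_i\Pi_{ii}^{p/2}\le d\,(d/M)^{p/2-1}=M(d/M)^{p/2}.$$

Thus $\sum_i\mathbb E|v_i|^p\le M\theta^{p/2}$, and Markov's inequality gives the second bound.

By the triangle inequality in $L^{p/2}$,

$$\Big\|\sum_iv_i^2\Big\|_{L^{p/2}}\le\sum_i\|v_i\|_{L^p}^2\le(p-1)^k\Delta d=\theta M.$$

Markov's inequality gives the third bound. ∎

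### A.3 Derivation for Parity Subtasks

**Theorem 1 (Information gain per dimension).** Consider $T$ distinct parity subtasks of order at most $k$, and any model of Intrinsic Dimension $d$. Let $L_i$ be its expected Cross Entropy on subtask $i$. With $K$ as in (1),

$$\sum_{i=1}^T\Big(1-\frac{L_i}{\ln2}\Big)\le Kd.$$

*Proof.* Let $\chi(x)\in\{\pm1\}^T$ be the vector of answers. Define the gain on context $x$ by

$$G(x)=T-\frac1{\ln2}\sum_i\mathrm{CE}\Big(\frac{1+\chi_i(x)}2,\ \langle w_i,\Phi(x)\rangle\Big).$$

We must bound $\mathbb EG$. Note that $G\le T$.

**Step 1. A pointwise bound.** Fix $M\in[d,T)$, take $B$ and $\Pi$ from Lemma 1, and put $v=\Pi\chi$. With $q_i=(1+\chi_i)/2$ and $\pi_i=1/2$, we have $\hat\pi_i=(1+v_i)/2$. For $|u|\le1$,

$$\ln2-h\Big(\frac{1+u}2\Big)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\le u^2\ln2.$$

Whenever $\|v(x)\|_\infty\le1$, Lemma 1 therefore gives

$$G(x)\le M+\|v(x)\|_2^2.$$

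**Step 2. A tail bound.** Distinct parities are orthonormal, so Lemma 2 applies with $\Delta=\delta=1$. Writing $A=(p-1)^kd$, we obtain

$$\Pr(G>2M)\le(M+1)(A/M)^{p/2}\le2M(A/M)^{p/2}.\tag{8}$$

For $M\ge T$ the left side is zero. Hence (8) holds for all $M\ge d$.

**Step 3. Integration.** Put $b=(\ln d)/k$, $p=6+4b$ and $M_0=e^kA\ge d$. Since $\ln(5+4b)\le\ln5+4b/5$,

$$\ln M_0=k\big(1+\ln(5+4b)+b\big)\le k(3+2b)=kp/2.$$

Thus $M_0(A/M_0)^{p/2}=M_0e^{-kp/2}\le1$. Also $p/2-2\ge1$. By (8),

$$\mathbb EG\le2\int_0^\infty\Pr(G>2M)\,dM\le2M_0+\frac{4M_0^2(A/M_0)^{p/2}}{p/2-2}\le6M_0.$$

Finally, $M_0=d\,(5e+4eb)^k\le d\,(14+11b)^k$. ∎

**Corollary 1 (Arbitrary frequencies).** Inequality (2) holds.

*Proof.* Put $t=t(l)$, $f_{t+1}=0$ and $g_i=1-L_i/\ln2\le1$. Applying Theorem 1 to the first $n$ subtasks gives $\sum_{i\le n}g_i\le\min\{n,\lceil Kd\rceil\}$. Summation by parts yields

$$\sum_{i\le t}f_ig_i=\sum_{n\le t}(f_n-f_{n+1})\sum_{i\le n}g_i\ \le\sum_{i\le\min\{t,\lceil Kd\rceil\}}f_i.$$

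This is the lower bound.

For the upper bound, store the first $\min\{d,t\}$ answers as coordinates, and scale their heads to infinity. Give all other subtasks the zero head. ∎

**Corollary 2 (Sign-rank).** Suppose that a model has strictly correct signs on all $T$ parity subtasks for a fraction $\alpha$ of the contexts. Then $\alpha T\le Kd$. In particular, (3) holds.

*Proof.* Multiply $\Phi$ by $\lambda$ on those contexts, and replace it by zero elsewhere. As $\lambda\to\infty$, the expected gain tends to $\alpha T$, so Theorem 1 applies.

For (3), take $\alpha=1$, $T=\binom lk$ and $d=\rho(l,k)$. Storing all answers shows that $d\le T\le(el/k)^k$. Hence $K\le6(25+11\ln(l/k))^k$. ∎

### A.4 Derivation for General Subtasks

**Theorem 2 (Staircase).** In the setting of Section 2.3, fix $0\le m<k$, and suppose that

$$R_m=\inf_{\deg g\le m}\ \mathbb E_{u\in\{\pm1\}^k}\,\mathrm{CE}(q(u),g(u))$$

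is attained. There is a constant $C=C(q,k,m)$ such that, for all $l>k$ and $d\ge1$,

$$\mathrm{Loss}(l,d)\ \ge\ R_m-C\,\frac{d\,(\ln l)^k}{l^{m+1}}.$$

Conversely, $\mathrm{Loss}(l,d)\le R_m$ whenever $d\ge\sum_{j\le m}\binom lj$.

The infimum is attained if $0<q<1$, because the loss then tends to infinity with $\|g\|$. For parity it is attained at $g=0$, by convexity and orthogonality. In both cases the theorem implies (4).

*Proof.* Let $g$ be a minimizer. For the upper bound, let $\Phi$ list all monomials of degree at most $m$. Each $g(x_S)$ is a linear function of this list. We now prove the lower bound.

**Step 1. The residual has high degree.** Put

$$\pi=\operatorname{sigmoid}(g),\qquad r=q-\pi,\qquad\beta=\min_u\min\{\pi(u),1-\pi(u)\}>0.$$

By first-order optimality, $r$ is orthogonal to all polynomials of degree at most $m$. The equality case of (7) then gives

$$R_m=\mathbb Eh(\pi)-\mathbb E[rg]=\mathbb Eh(\pi).$$

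Write $T=\binom lk$, and let $g_S,\pi_S,r_S$ denote these functions evaluated at $x_S$.

**Step 2. Second moments.** The Fourier coefficient $\hat r_S(U)$ vanishes unless $U\subseteq S$ and $|U|\ge m+1$. Such a set $U$ lies in at most $\Delta=\binom{l-m-1}{k-m-1}$ subtasks. By Parseval's identity, Cauchy–Schwarz and $|r|\le1$,

$$\mathbb E\Big(\sum_Sc_Sr_S\Big)^2=\sum_U\Big(\sum_{S\supseteq U}c_S\hat r_S(U)\Big)^2\le\Delta\sum_Sc_S^2\sum_U\hat r_S(U)^2\le\Delta\|c\|_2^2.$$

**Step 3. The certificate is usually valid.** Set

$$p=2+4\ln T,\qquad M=e\,(p-1)^k\Delta d/\beta^2\ \ge\ d.$$

We claim that every model has average loss at least

$$R_m-(3+\|g\|_\infty)\,M/T.\tag{9}$$

This is trivial if $M\ge T$, since $R_m\le\ln2$. Otherwise, take $B$ and $\Pi$ from Lemma 1, and put $v=\Pi(r_S)_S$. Let $\mathcal E$ be the event $\|v\|_\infty\le\beta$. Lemma 2 gives

$$\Pr(\mathcal E^c)\le Me^{-p/2}\le1/T.$$

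On $\mathcal E$, every $\pi_S+v_S$ lies in $[0,1]$, so Lemma 1 applies.

**Step 4. The value of the certificate.** We have $h'(\pi_S)=-g_S$. Binary KL divergence is at most $\chi^2$ divergence, so on $\mathcal E$,

$$h(\pi_S+v_S)=h(\pi_S)-g_Sv_S-D_{KL}(\pi_S+v_S\,\|\,\pi_S)\ \ge\ h(\pi_S)-g_Sv_S-\frac{v_S^2}{\beta^2}.$$

Define $Y=\sum_{S\notin B}\big(h(\pi_S)-g_Sv_S\big)$. On every context, the total loss is at least $Y\mathbf 1_{\mathcal E}-\|v\|_2^2/\beta^2$.

Each $v_S$ is a fixed linear combination of residuals, so it is orthogonal to $g_S$. Hence

$$\mathbb EY=(T-|B|)R_m\ge TR_m-M.$$

Since $\Pi$ is a projection and $|r_S|\le1$, we have $\|v\|_1\le\sqrt T\,\|v\|_2\le T$. Thus $|Y|\le T(1+\|g\|_\infty)$. By Step 3 and Lemma 2, the expected total loss is at least

$$TR_m-M-(1+\|g\|_\infty)-\Delta d/\beta^2.$$

This proves (9), because $M\ge\Delta d/\beta^2\ge1$. Finally,

$$\frac MT=\frac{e\,(1+4\ln T)^k\,d}{\beta^2}\cdot\frac{\binom k{m+1}}{\binom l{m+1}}=O\Big(\frac{d\,(\ln l)^k}{l^{m+1}}\Big).\qquad∎$$

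### A.5 Derivation for the Construction

**Theorem 3 ($2^k$ subtasks per dimension).** Let $l\ge2$, $n=\lceil l/2+\sqrt{l\ln l}\,\rceil$ and $d=\binom{n+k-1}k$. For parity subtasks of order exactly $k$, with any frequencies,

$$L_{Approx}(l,d)\le(\ln2)/l^2.$$

For fixed $k$ we have $d=(2^{-k}+o(1))\binom lk$, which gives (6).

*Proof.* Choose $a_1,\ldots,a_l\in\mathbb R^n$ in general position. Call $x$ *good* if some point $\zeta(x)$ satisfies $x_j\langle a_j,\zeta(x)\rangle>0$ for all $j$. By Cover's theorem and Hoeffding's inequality,

$$\Pr(x\text{ is not good})=\Pr\big(\mathrm{Bin}(l-1,\tfrac12)\ge n\big)\le l^{-2}.$$

For good $x$, let $\Phi(x)$ list the $d$ monomials of degree $k$ in $\zeta(x)$. Put $\Phi(x)=0$ otherwise. For each visible $S$, let $w_S$ be the coefficient vector of the polynomial $\lambda\prod_{j\in S}\langle a_j,\zeta\rangle$.

On a good context, every such logit has the sign of $\chi_S(x)$, so its loss tends to zero as $\lambda\to\infty$. On the other contexts, each loss equals $\ln2$. ∎

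## Appendix B: Related Work

### B.1 Scaling Laws on Multitask Sparse Parity

Michaud et al. (2023) introduced multitask sparse parity, and Nam et al. (2024) solved a model of it in which each skill is given a basis function. Shi et al. (2026) added position weights and the Intrinsic Space interpretation. Our bounds hold for every encoder, so they do not presuppose an allocation of coordinates to skills.

### B.2 Lower Bounds on Dimension

The table lists the dimension known to be necessary for $T$ distinct parities of fixed order $k$.

| | Key properties assumed | Dimension needed |
|---|---|---|
| Kamath et al. (2020) | Small squared loss | $\Omega(T)$ |
| Barak et al. (2022) | Small hinge loss, features in the unit ball, head norms at most $W$ | $\Omega(T/W^2)$ |
| Forster (2002) | Correct signs, no norm bound | $\sqrt T$ |
| **Theorem 1, Corollary 2** | Small Cross Entropy or correct signs, no norm bound | $\Omega(T/\log^kT)$ |

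Daniely and Malach (2020) proved an earlier bound that depends on norms. Hatami et al. (2022) study the limits of the classical sign-rank methods. Frick et al. (2026) develop topological lower bounds, and Bindua et al. (2026) treat approximate sign-rank. We know of no earlier bound for sparse parities that exceeds the order $\max\{l,\sqrt T\}$ without a restriction on norms or a change of loss.

For independent labels, Chardon et al. (2026) bound the expected logistic gain by $d\ln(eT/d)$ nats. Our $T$ answers are functions of only $l$ bits, so that bound does not apply.

Ghorbani et al. (2021) found a staircase in polynomial degree for random features under squared loss. Theorem 2 concerns the best possible features under Cross Entropy.

### B.3 Related Proof Techniques

Steps 1 and 2 of Lemma 1 reprove the leverage reweighting lemma of Cohen et al. (2015), a partial form of Forster's isotropic position. They use a log-determinant program in the manner of Barthe (1998).

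Projection residuals are standard dual witnesses for Kolmogorov widths, and Malykhin (2024) combines such duality with moment inequalities. The residual in Theorem 2 plays the role of the smooth dual polynomial of Razborov and Sherstov (2010). Theorem 3 combines Cover's count with the familiar product construction for sign-rank, which also gives the $3^{l/2}$ example in Section 1.

In our notation, Forster's argument amounts to bounding $\|\Pi\chi\|_\infty$ by $\sqrt{d/T}\,\|\Pi\chi\|_2$, which costs a square root. Our improvement comes from bounding each coordinate by hypercontractivity. Rescaling only a small set of heads then lets the same witness control the Cross Entropy.
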